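\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\C}{\mathbb C}
\newcommand{\A}{\mathsf A}
\newcommand{\B}{\mathsf B}
\newcommand{\V}{\mathcal V}

\title[Patterned matrices and quantum isomorphism]{Fluctuations of patterned Gaussian matrices and quantum isomorphism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A set $S\subset[0,1]^2$ with null boundary defines a patterned random matrix, with independent entries on $S$ and zeros elsewhere. We take complex Gaussian entries and zero diagonal, and ask how much of $S$ is determined by the limiting joint cumulants of traces of words in the matrix and its adjoint. For symmetric $S$, we prove that the cumulants of order $r$ carry exactly the same information as the densities in $S$ of connected planar multigraphs with $r$ faces. Hence the starred moments classify symmetric patterns up to fractional isomorphism, and the cumulants of all orders classify them up to quantum isomorphism. In particular, it is undecidable whether the patterns of two finite graphs have the same limiting cumulants. Without symmetry, the corresponding statement for directed multigraphs holds with two independent copies of the matrix and fails with one.
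\end{abstract}
\maketitle

\section{Introduction}

Wigner's semicircle law is the classical example of a random matrix forgetting how it was built. If $Z_N$ is self adjoint with iid centered entries of variance $1/N$ above the diagonal, then, under the usual moment assumptions,
$$\lim_{N\to\infty}\frac1N E[\Tr Z_N^k]=\frac1{2\pi}\int_{-2}^2t^k\sqrt{4-t^2}\,dt$$
whatever the law of the entries. The positions of the entries are not forgotten so easily. Dykema and Haagerup \cite{DH} found that triangular matrices have limits of their own, the DT-operators. Yadav \cite{Y} filled an arbitrary shape with iid entries and expressed the limiting starred moments as integrals of a path counting function. He asked whether patterns which are not similar must have different moments.

The moments are the first level of a hierarchy, whose $r$th level consists of the limiting joint cumulants of $r$ traces \cite{CMSS}. We ask what each level, and the whole hierarchy, determines about the pattern.

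The passage from the pattern to the limit is well understood. Shlyakhtenko \cite{Sh} described the first level by freeness with amalgamation. Zhu \cite{Z} wrote the moments of Wigner-type matrices as sums of tree densities, and Han and Song \cite{HS} used tree weights to identify limiting Brown measures. At the second level there is the central limit theorem of Anderson and Zeitouni \cite{AZ}. We go in the opposite direction. A question in the spirit of Kac is also raised in the recent preprint \cite{hear}; we use nothing from it and have not compared with it in detail. We know of no earlier result that identifies the information in the higher levels.

To state the main theorem we need some definitions. Following \cite{Y}, a \textbf{pattern} is a set $S\subset[0,1]^2$ whose boundary has measure zero. We let the first coordinate index rows, and call $S$ \textbf{symmetric} if it is invariant under $(x,y)\mapsto(y,x)$. The \textbf{approximating matrix} $X_{N,S}$ has $(i,j)$ entry $X_{ij}/\sqrt N$ if $i\neq j$ and the cell $(\frac{i-1}N,\frac iN)\times(\frac{j-1}N,\frac jN)$ meets the interior of $S$. Its other entries are zero. Here the $X_{ij}$ are iid \textbf{standard complex Gaussians}. We delete the diagonal because it is a null set which would otherwise contribute to the fluctuations. This does not affect the limiting moments.

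A \textbf{configuration} in $q$ variables is a nonempty word $C$ in $x_1,x_1^*,\dots,x_q,x_q^*$. Substituting $q$ independent copies of $X_{N,S}$ gives a matrix $X_{N,S}^C$. Let $k_r$ denote the classical joint cumulant. The \textbf{asymptotic cumulants} of order $r$ are
$$\alpha_r^S(C_1,\dots,C_r)=\lim_{N\to\infty}N^{r-2}\,k_r\big(\Tr X_{N,S}^{C_1},\dots,\Tr X_{N,S}^{C_r}\big).$$
For $r=1$ these are the starred moments. Write $S(x,y)$ for the indicator of the interior of $S$ with the diagonal removed. The \textbf{density} of a directed multigraph $F$ in $S$ is
$$t(F,S)=\int_{[0,1]^{V(F)}}\prod_{u\to v}S(x_u,x_v)\,d\mathbf x .$$

\begin{thm}[Main Theorem]\label{MT}
For patterns $S,T$ and $r\geq1$, the following are equivalent.
\begin{enumerate}
\item[(a)] $t(F,S)=t(F,T)$ for every connected loopless planar directed multigraph $F$ with $r$ faces.
\item[(b)] $\alpha_r^S=\alpha_r^T$ on configurations in any number of variables.
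\item[(c)] $\alpha_r^S=\alpha_r^T$ on configurations in two variables.
\end{enumerate}
If $S$ and $T$ are symmetric, these are also equivalent to
\begin{enumerate}
\item[(d)] $\alpha_r^S=\alpha_r^T$ on configurations in one variable.
\end{enumerate}
\end{thm}

Man\v cinska and Roberson \cite{MR} proved that two finite graphs receive equally many homomorphisms from every planar graph exactly when they are quantum isomorphic, a relation that comes from nonlocal games \cite{At}. So the asymptotic cumulants of a single matrix, patterned on the adjacency matrix of a graph with a given number of vertices, are a complete invariant of the graph up to quantum isomorphism.

With a separate variable for each edge of $F$, it is easy to isolate $t(F,S)$. The content of the theorem is that one or two variables suffice for all $F$, although each cumulant is then a sum over many graphs. We separate the terms by forming resolvents of suitable $2\times2$ block matrices, continuing their cumulants meromorphically, and taking one residue for each edge of $F$. This leaves unwanted factors at the vertices. We remove them using the fact that the Lie algebra $\mathfrak{sl}_2$ is perfect.

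Section \ref{sec2} contains the definitions. In Section \ref{sec3} we prove the Main Theorem, in a form valid in every genus (Theorem \ref{mainthm}). Section \ref{sec4} gives the consequences for symmetric patterns. Section \ref{sec5} shows that symmetry is needed in (d), discusses similar patterns, and lists open problems.

\section{Preliminaries and Definitions}\label{sec2}

A \textbf{map of type $(g,r)$} is a connected multigraph embedded in the closed oriented surface of genus $g$ so that its complement consists of $r$ discs. Given configurations $C_1,\dots,C_r$, write each around a polygon, one letter per side. A \textbf{gluing} $\pi$ pairs the sides so as to form a connected oriented surface. We require for now that each $x_j$ be paired with an $x_j^*$, and we direct each edge along its unstarred side. This gives a directed map $F_\pi$. Put
$$\alpha_{g,r}^S(C_1,\dots,C_r)=\sum_{\pi\text{ of type }(g,r)}t(F_\pi,S).$$
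Let $S_N$ be the union of the cells on which $X_{N,S}$ is not identically zero. The next lemma is the standard genus expansion (see \cite{MS,DP}).

\begin{lemma}\label{genus}
We have
$$k_r\big(\Tr X_{N,S}^{C_1},\dots,\Tr X_{N,S}^{C_r}\big)=\sum_{g\geq0}N^{2-2g-r}\alpha_{g,r}^{S_N}(C_1,\dots,C_r),$$
and $\alpha_{g,r}^{S_N}\to\alpha_{g,r}^S$. In particular $\alpha_r^S$ exists and equals $\alpha_{0,r}^S$.
\end{lemma}

\begin{proof}
Wick's formula gives a sum over pairings, and the cumulant retains the connected ones. A gluing with $V$ vertices and $E$ edges leaves one free matrix index per vertex. It contributes $N^{V-E}t(F_\pi,S_N)$, and $V-E=2-2g-r$. If $F_\pi$ has a loop, its density vanishes in both $S_N$ and $S$. Otherwise dominated convergence applies, since $S_N\to S$ almost everywhere.
\end{proof}

We need a matrix valued version of densities. For bounded $\beta:[0,1]\to M_2(\C)$, put $\tau(\beta)=\int\Tr\beta(x)\,dx$. We say that the operator
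$$\beta\mapsto\sum_l m_l\int \kappa_l(\cdot,y)\Tr\big(m_l'\beta(y)\big)\,dy$$
has \textbf{kernel} $\sum_l\kappa_l(x,y)\,m_l\otimes m_l'$. A \textbf{network} is a directed map with a $2\times2$ matrix in each corner and an operator with bounded kernel on each edge. Its \textbf{value} is computed as follows. Give each vertex $v$ a point $x_v\in[0,1]$. On an edge $u\to v$, evaluate the kernel at $(x_u,x_v)$ and put its two tensor factors on the half-edges at $u$ and $v$. Take the trace of the product of the matrices around each vertex, multiply these traces, and integrate over all $x_v$.

From now on we fix $S,T,g,r$ and treat two cases together. In the \textbf{two-matrix case}, $X_1$ and $X_2$ are independent copies of the approximating matrix. In the \textbf{one-matrix case}, both patterns are symmetric, $X_1=X$ and $X_2=X^*$. For $\xi=(a,b)$ and $\eta=(a',b')$ in $\C^2$, define
$$H_\xi=\begin{pmatrix}0&aX_1+bX_2\\ bX_1^*-aX_2^*&0\end{pmatrix},\qquad
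\begin{aligned}[\xi,\eta]&=ab'-ba',\\ \{\xi,\eta\}&=ab'+ba'.\end{aligned}$$
We call $[\xi,\eta]$ and $\{\xi,\eta\}$ the \textbf{couplings} of $\xi$ and $\eta$.

Let $S$ also denote the integral operator with kernel $S(x,y)$. For a scalar function $p$, pairing the two letters in $X_jpX_j^*$ gives $Sp$, and pairing them in $X_j^*pX_j$ gives $S^Tp$. Multiplying out the blocks, we find that pairing the two letters in $H_\xi\beta H_\eta$ gives $\Gamma(\xi,\eta)\beta$, where
$$\Gamma(\xi,\eta)=[\xi,\eta]\,\A+\{\xi,\eta\}\,\B,\qquad
\A\begin{pmatrix}p&q\\u&v\end{pmatrix}=\begin{pmatrix}Sv&0\\0&-S^Tp\end{pmatrix}.$$
In the two-matrix case $\B=0$, and in the one-matrix case
$$\B\begin{pmatrix}p&q\\u&v\end{pmatrix}=\begin{pmatrix}0&Su\\-Sq&0\end{pmatrix}.$$

Extend $\alpha_{g,r}^S$ multilinearly to products of letters $H_\xi$ and constant $2\times2$ matrices, taking the $2\times2$ trace in each argument. We set it to zero if an argument has no letter. It is then the sum of the values of the networks given by all gluings of type $(g,r)$ of the letters $H$. The edges carry the operators $\Gamma$, and the corners carry the constants. The reason for our choice of $H_\xi$ is the identity
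\begin{equation}\label{wedge}
\Gamma(\xi,\xi)1=0.
\end{equation}
In the language of \cite{Y}, two adjacent copies of $H_\xi$ cannot form a wedge.

The operator $\A$ is real, skew-adjoint and Hilbert--Schmidt on $L^2([0,1],M_2)$. For $\mu\neq0$ let $E_\mu$ be its eigenspace, and let $P_\mu$ be the orthogonal projection onto it. The space $E_\mu$ is finite dimensional and consists of bounded diagonal functions, and $\overline{E_\mu}=E_{-\mu}$. The kernel of $P_\mu$ is $\sum_jf_j\otimes\bar f_j$, where $(f_j)$ is an orthonormal basis of $E_\mu$. Let
$$\Sigma=\{1/\mu:\ \mu\neq0\text{ is an eigenvalue of $\A$ for $S$ or for $T$}\}.$$
This set is closed and discrete, $\Sigma=-\Sigma$, and $0\notin\Sigma$. A coupling is \textbf{resonant} if it lies in $\Sigma$.

Put $\psi(z)=z/(1-z)$. We have $\A\B=\B\A=0$, and every nonzero eigenvalue of $\B$ is an eigenvalue of $\A$. Hence
$$\psi(\Gamma(\xi,\eta))=\psi([\xi,\eta]\A)+\psi(\{\xi,\eta\}\B)$$
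is defined when neither coupling is resonant. The formula $\psi(\Gamma)=\Gamma+\Gamma(1-\Gamma)^{-1}\Gamma$ shows that its kernel is bounded, and holomorphic in the couplings for the supremum norm. The function $z\mapsto\psi(z\A/\mu)$ has at most a simple pole at $z=1$, with residue $-P_\mu$.

Finally, a \textbf{run} is the formal series $R(\xi)=\sum_{n\geq0}H_\xi^n$. A \textbf{word} will mean a finite product of runs and constant $2\times2$ matrices, where each run has its own parameter. The couplings of a family of runs include those of each run with itself. \textbf{Generic} means outside a countable union of proper analytic subsets.

\section{Recovering densities from asymptotic cumulants}\label{sec3}

Until Theorem \ref{mainthm}, we assume that $\alpha_{g,r}^S=\alpha_{g,r}^T$ on configurations in two variables (two-matrix case) or in one variable (one-matrix case). We first sum over parallel edges. This reduction is common in the moment method; see for example \cite{LZ}.

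\begin{lemma}\label{mero}
Let $w_1,\dots,w_r$ be words. For small parameters, $\Phi^S=\alpha_{g,r}^S(w_1,\dots,w_r)$ converges to a finite sum of values of networks, in which each edge joins two runs $R(\xi),R(\eta)$ and carries $\psi(\Gamma(\xi,\eta))$. This sum is holomorphic on the set where no coupling is resonant, and $\Phi^S=\Phi^T$ there.
\end{lemma}

\begin{proof}
By \eqref{wedge}, we may discard every gluing that pairs two consecutive letters of one run. Call two pairs of positions $\{p,q\}$ and $\{p+1,q-1\}$ \textbf{parallel} if $p,p+1$ are consecutive in a run and so are $q-1,q$. A \textbf{band} is a maximal chain of parallel pairs. Replacing each band by one pair gives a \textbf{reduced} gluing. The original gluing is recovered from it and the widths of the bands, which are arbitrary positive integers. Summing over the width gives $\sum_{m\geq1}\Gamma^m=\psi(\Gamma)$.

Suppose that there are $n$ runs. In a reduced gluing, each vertex of degree at most two has a corner at which a run ends. Thus $2E\geq3(V-n)$, and Euler's formula gives $E\leq3(n+r+2g-2)$. So there are finitely many reduced gluings. The non-resonant set is the complement of a locally finite union of hypersurfaces, and is therefore connected. By assumption $\Phi^S=\Phi^T$ near the origin, and hence throughout this set.
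\end{proof}

Next we describe what remains at a vertex after taking residues. Similar sums over non-crossing graphs occur for products of resolvents of Wigner matrices \cite{CES,Re}.

\begin{defn}
Let $1/\mu\in\Sigma$. A \textbf{leg} with eigenvalue $\mu$ is a pair $(\xi,\eta)$ with $[\xi,\eta]=1/\mu$. Let $\theta=((\xi_i,\eta_i))_{i=1}^k$ be legs with eigenvalues $\mu_i$, let $w=(w_1,\dots,w_k)$ be words, and let $f_i\in E_{\mu_i}$. Write
$$R(\xi_1)f_1R(\eta_1)\,w_1\;R(\xi_2)f_2R(\eta_2)\,w_2\;\cdots\;R(\xi_k)f_kR(\eta_k)\,w_k$$
around a circle, regarding each run as a point. A \textbf{diagram} is a set of non-crossing chords between distinct runs, containing none of the chords $\xi_i\eta_i$. Chords may share endpoints. The regions of a diagram are the vertices of a tree network. Its edges carry the operators $\psi(\Gamma)$ of the chords, and its corners carry the constants and the $f_i$, evaluated at the point of the vertex. The \textbf{vertex form} $\Lambda_{\theta,w}(f_1,\dots,f_k)$ is the sum of the values of all diagrams.
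\end{defn}

We always compute a form for $S$ and $T$ simultaneously. Thus $\Lambda_{\theta,w}$ is an element of the finite dimensional space
$$\Big(\bigotimes_iE_{\mu_i}^S\Big)^*\oplus\Big(\bigotimes_iE_{\mu_i}^T\Big)^*.$$
In the same way, an operator on $E_\mu$ means a pair of operators, one for each pattern. Call $\theta$, or $(\theta,w)$, \textbf{admissible} if its only resonant couplings are the $[\xi_i,\eta_i]$ and $[\eta_i,\xi_i]$. For admissible $\theta$, let $\V(\theta)$ be the span of all $\Lambda_{\theta,w}$ with $(\theta,w)$ admissible.

\begin{remark}\label{small}
For fixed admissible $\theta$, the admissible parameters of $w$ form a dense connected open set containing the origin. By the identity theorem, $\V(\theta)$ is already spanned by the forms in which these parameters are as small as we please. Being finite dimensional, $\V(\theta)$ also contains all limits and residues of its elements.
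\end{remark}

\begin{lemma}\label{cut}
Let $M$ be a loopless directed map of type $(g,r)$. For each edge $e$, put a leg $(\xi_e,\eta_e)$ with eigenvalue $\mu_e$ at its tail, and the leg $(\eta_e,\xi_e)$ with eigenvalue $-\mu_e$ at its head. Assume that no other coupling of these vectors is resonant. Let $\theta_v$ be the cyclic list of legs at $v$, and choose any $\Lambda_v\in\V(\theta_v)$. Then the contraction of $\bigotimes_v\Lambda_v$ with the kernels of the $P_{\mu_e}$ is the same for $S$ and $T$.
\end{lemma}

\begin{proof}
By multilinearity and Remark \ref{small}, we may take $\Lambda_v=\Lambda_{\theta_v,w_v}$, with the parameters of all the $w_v$ so small that they cause no resonance. Write $R(\xi_e)$ on the side of $e$ that leaves its tail, and $R(z_e\eta_e)$ on the other side. Write the words $w_v$ in the corners at $v$. Reading around the faces gives $r$ words, to which we apply Lemma \ref{mero}. Integrate the identity $\Phi^S=\Phi^T$ in each $z_e$ over a small circle around $1$.

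A reduced gluing with no band between the two runs of $e$ is holomorphic at $z_e=1$, and so contributes nothing. In every other reduced gluing, choose one such band for each $e$. Regard the polygons as vertices and the bands as edges. The chosen bands then form a copy of the dual map of $M$, which already has genus $g$. Adding an edge between two different faces of a map increases its genus. So the remaining bands are drawn without crossings in the faces of this dual map, which are discs indexed by the vertices of $M$.

Since $M$ is loopless, each run meets the boundary of such a disc in at most one interval. No band has both ends in one interval, because an innermost one would pair consecutive letters of a run. It follows that any two bands between the same intervals would belong to one parallel chain. Likewise, a further band between the two runs of $e$ would belong to the chosen band. Neither happens in a reduced gluing.

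The contributing gluings therefore correspond bijectively to choices of one diagram at each vertex. Each has at most a simple pole in each $z_e$, and the residue replaces the band of $e$ by $-P_{\mu_e}$. Up to a common sign, we obtain the stated contraction.
\end{proof}

It remains to find useful forms in $\V(\theta)$. The next lemma allows us to choose the legs at each vertex without regard to the other vertices. For $s\notin\Sigma$, define the diagonal function
$$h_s=(1-s\A)^{-1}1=1+\psi(s\A)1.$$
It accounts for the absence or presence of a chord between two adjacent runs $R(\xi)R(\eta)$ with $[\xi,\eta]=s$.

\begin{lemma}\label{const}
The space $\V(\theta)$ depends only on the eigenvalues $\mu_1,\dots,\mu_k$.
\end{lemma}

\begin{proof}
Regard a leg as the matrix with columns $\xi,\eta$. The group $SL_2(\C)$ acts simply transitively, on the right, on the legs with a given eigenvalue. None of the couplings that admissibility restricts is identically resonant. So the admissible $\theta$ form a dense connected open subset of a copy of $SL_2(\C)^k$, and it suffices to show that $\V$ is locally constant. We work near an admissible point and move only the first leg, written $(\xi,\eta)$ with eigenvalue $\mu$. The other legs are treated in the same way.

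Obtain $\theta'$ from $\theta$ by replacing $\eta$ with $\eta'=\eta+t\xi$, where $t$ is small. Take $w$ with small parameters, and consider the vertex form for $\theta$ with $w_1$ replaced by $R(z\eta')w_1$. This is admissible for $z\neq1$ near $1$, so its residue at $z=1$ lies in $\V(\theta)$. Only diagrams containing the chord $\xi\eta'$ contribute to the residue. Outside this chord we see an arbitrary diagram for $(\theta',w)$. Inside it we see $R(\xi)f_1R(\eta)R(\eta')$, where the only possible chord is $\eta\eta'$. Since $[\eta,\eta']=-t/\mu$, the residue is
$$-\Lambda_{\theta',w}(J(t)f_1,f_2,\dots,f_k),\qquad J(t)f=P_\mu(h_{-t/\mu}f).$$
Thus $\V(\theta')\circ J(t)\subset\V(\theta)$, with composition in the first argument.

On $E_\mu$ we have $J(t)=1+tD+O(t^2)$, where $D$ does not depend on $\theta$. Make the move in $n$ equal steps and let $n\to\infty$. This gives $\V(\theta')\circ e^{tD}\subset\V(\theta)$. Reversing the move, we get
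\begin{equation}\label{move}
\V(\theta')=\V(\theta)\circ e^{-tD}.
\end{equation}
The same formula holds for the move $\xi'=\xi+t\eta$. Here we append $R(z\xi')$ to $w_k$, and use $[\xi',\xi]=-t/\mu$ and the fact that diagonal functions commute.

The two moves are right multiplication by $\exp(t\mathsf e)$ and $\exp(t\mathsf f)$, where $\mathsf e,\mathsf f,\mathsf h$ is the standard basis of $\mathfrak{sl}_2$. By \eqref{move}, a sequence of small moves whose parameters sum to zero does not change $\V$. In the Lie algebra $\mathfrak{sl}_2\oplus\C$, the commutator of $(\mathsf e,1)$ and $(\mathsf f,1)$ is $(\mathsf h,0)$. Further commutators give $(\mathsf e,0)$ and $(\mathsf f,0)$. So the complex multiples of these two elements generate the whole Lie algebra.

The Chow--Rashevskii theorem \cite[Chapter 2]{Mo} says that flows of bracket generating vector fields join any two points of a connected open set within that set. Apply it to a small neighbourhood of the identity in $SL_2(\C)\times\C$. It shows that every nearby leg is reached by small moves whose parameters sum to zero. Hence $\V$ is locally constant.
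\end{proof}

We now write $\V(\mu_1,\dots,\mu_k)$ for this space. Put
$$\epsilon=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad \iota=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
Let $\mathcal G$ be the group of operators generated by $\beta\mapsto\epsilon\beta$ and, in the one-matrix case only, by $\beta\mapsto\iota\beta\iota$. Each generator anticommutes with $\A$, and so maps $E_\mu$ onto $E_{-\mu}$.

\begin{lemma}\label{sym}
Let $\gamma$ be one of these generators and $\Lambda\in\V(-\mu_1,\mu_2,\dots,\mu_k)$. Then the form $\Lambda(\gamma f_1,f_2,\dots,f_k)$ lies in $\V(\mu_1,\dots,\mu_k)$. The same holds in every argument.
\end{lemma}

\begin{proof}
We have $\epsilon H_\xi=H_{-\xi}\epsilon$. In the one-matrix case we also have $\iota H_\xi=H_{\sigma\xi}\iota$, where $\sigma(a,b)=(-a,b)$. Hence
\begin{align*}
R(-\xi)(\epsilon f)R(\eta)&=\epsilon\,R(\xi)fR(\eta),\\
R(\sigma\xi)(\iota f\iota)R(\sigma\eta)&=\iota\,R(\xi)fR(\eta)\,\iota.
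\end{align*}
These identities move a constant past one letter at a time, so they hold diagram by diagram. The outer constants can be absorbed into $w_k$ and $w_1$. Admissibility is preserved, since the restricted couplings are only permuted and changed in sign.
\end{proof}

A corner will be called \textbf{allowed} if it carries $1$ or, in the two-matrix case only, $\iota$. Consider a vertex with inputs $f_1,\dots,f_k$ and allowed corners $m_1,\dots,m_k$. Its \textbf{size} $n$ is $k$ plus the number of corners carrying $\iota$. Write the $f_i$ and the $\iota$'s in their cyclic order on the sides of an $n$-gon. A \textbf{splitting} of the vertex is the tree network dual to a nonempty set of non-crossing diagonals. Each of its edges carries an operator $\psi(s\A)$, with a number $s\notin\Sigma$ that is the same for $S$ and $T$. There are no splittings when $n\leq3$.

\begin{lemma}\label{star}
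For allowed corners $m_1,\dots,m_k$, the space $\V=\V(\mu_1,\dots,\mu_k)$ contains a form
$$L(f_1,\dots,f_k)=\tau(f_1m_1\cdots f_km_k)+(\text{a finite sum of splittings}).$$
\end{lemma}

\begin{proof}
The operator $\B$ contributes nothing to a diagram in which the only constants are allowed corners. Indeed, either $\B=0$ or all matrices in the tree are diagonal. By continuity we may then ignore resonances of the couplings $\{\cdot,\cdot\}$ that involve corner runs.

\textbf{Step 1: enclosing a leg.}
Let $(\xi,\eta)$ and $(\xi',\eta')$ be legs with eigenvalue $\mu=\mu_i$. Consider
$$R(\xi')R(\xi)fR(\eta)R(\eta')$$
inside the chord $\xi'\eta'$. The possible chords are $\xi'\xi$, $\eta\eta'$, $\xi\eta'$ and $\xi'\eta$, and only the last two cross. Write $\xi=p\xi'+q\eta'$ and $\eta=u\xi'+v\eta'$, so that $pv-qu=1$. Summing over these chords and applying $P_\mu$ gives an operator $K$ on $E_\mu$:
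\begin{multline*}
Kf=P_\mu\Big(h_{q/\mu}fh_{u/\mu}+h_{q/\mu}\cdot\psi(p\A/\mu)(fh_{u/\mu})\\
+\psi(v\A/\mu)(h_{q/\mu}f)\cdot h_{u/\mu}\Big).
\end{multline*}
Fix small nonzero $q,u$ and let $p\to1$. Then $v\to1+qu\neq1$, and $(1-p)K$ tends to $P_\mu h_{q/\mu}P_\mu h_{u/\mu}$, which is close to the identity of $E_\mu$. So $\det K$ is not identically zero for either pattern. Hence, for any fixed $(\xi',\eta')$, the operator $K$ is invertible for generic $(\xi,\eta)$.

Let $\theta$ and $\theta'$ be generic lists that differ only in their $i$th legs, which are $(\xi,\eta)$ and $(\xi',\eta')$. In $\Lambda_{\theta,w}$, with $w$ small, insert $R(\xi')$ before this leg and $R(z\eta')$ after it. As in Lemma \ref{const}, the residue at $z=1$ is $-\Lambda_{\theta',w}\circ K$, with composition in the $i$th argument. Since $\V(\theta)=\V(\theta')=\V$, we get $\V\circ K\subset\V$. By continuity this holds wherever $K$ is defined. If $K$ is invertible, then $\V\circ K=\V$, because $\V$ is finite dimensional.

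\textbf{Step 2: a polygon of runs.}
Suppose that $n\geq3$. Let $s_j=1/\mu_i$ if the $j$th side of the $n$-gon carries $f_i$. If it carries $\iota$, let $s_j$ be any nonzero number outside $\Sigma$. We want vectors $\zeta_1,\dots,\zeta_n$ at the vertices of the $n$-gon such that $[\zeta_{j-1},\zeta_j]=s_j$ cyclically, and $[\zeta_i,\zeta_j]\notin\Sigma$ on every diagonal.

Take $\zeta_1=(1,0)$ and $\zeta_j=d_j(c_j,1)$ for $j\geq2$, where
$$d_2=s_2,\qquad d_n=-s_1,\qquad c_2=0,\qquad c_{j-1}-c_j=\frac{s_j}{d_{j-1}d_j}\quad(3\leq j\leq n).$$
The nonzero numbers $d_3,\dots,d_{n-1}$ are free. The sides are as required, and
$$[\zeta_1,\zeta_j]=d_j,\qquad [\zeta_i,\zeta_j]=\sum_{l=i+1}^j\frac{s_l\,d_id_j}{d_{l-1}d_l}\quad(2\leq i<j).$$
On a diagonal, this is a Laurent polynomial in the free variables with no constant term. So a generic choice avoids $\Sigma$. Once the free variables are fixed, the $\zeta_j$ depend holomorphically on the $s_j$.

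\textbf{Step 3: residues along the sides.}
Choose $\theta$ generic, so that it is admissible and has no resonant coupling with any $\zeta_j$. If side $j$ carries $f_i$, then $(\zeta_{j-1},\zeta_j)$ is a leg with eigenvalue $\mu_i$. By Step 1 we may assume that the corresponding operator $K_i$ is invertible. Put $w_i=R(\zeta_j)$ if $m_i=1$, and $w_i=R(\zeta_j)\iota R(\zeta_{j+1})$ if $m_i=\iota$.

Vary the $k$ numbers $s_j$ that belong to inputs over small circles around their values $1/\mu_i$, and take the residue of $\Lambda_{\theta,w}$ in all of them. The result lies in $\V$. A diagram contributes only if it contains all $k$ corresponding sides as chords. Inside these chords we obtain the $K_if_i$. A chord along a side carrying $\iota$ contributes $\psi(s_j\A)\iota=0$. The remaining chords form an arbitrary non-crossing set of diagonals. So the residue is a nonzero constant times $L(K_1f_1,\dots,K_kf_k)$, with $L$ of the required form. By Step 1, $L\in\V$.

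\textbf{Step 4: sizes one and two.}
If $k=1$, the empty corner word gives $\tau(f_1)$, while $\tau(f_1\iota)=0$. There remains the case $k=2$ with $m_1=m_2=1$. The form $\tau(f_1f_2)$ is zero unless $\mu_2=-\mu_1$. In that case take $w_1=R(\zeta_1)$ and $w_2=R(\zeta_2)$ with generic $\theta$, and take the single residue at $[\zeta_2,\zeta_1]=1/\mu_1$. Since $\tau(P_\mu\beta\cdot\beta')=\tau(P_\mu\beta\cdot P_{-\mu}\beta')$, the residue is a nonzero constant times $\tau(K_1f_1\cdot K_2f_2)$. We conclude by Step 1 again.
\end{proof}

By Lemma \ref{genus}, Theorem \ref{MT} is the case $g=0$ of the following statement.

\begin{thm}[Main Theorem]\label{mainthm}
For patterns $S,T$ and integers $g\geq0$, $r\geq1$, the following are equivalent.
\begin{enumerate}
\item[(a)] $t(F,S)=t(F,T)$ for every loopless directed map $F$ of type $(g,r)$.
\item[(b)] $\alpha_{g,r}^S=\alpha_{g,r}^T$ on configurations in any number of variables.
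\item[(c)] $\alpha_{g,r}^S=\alpha_{g,r}^T$ on configurations in two variables.
\end{enumerate}
If $S$ and $T$ are symmetric, these are also equivalent to
\begin{enumerate}
\item[(d)] $\alpha_{g,r}^S=\alpha_{g,r}^T$ on configurations in one variable.
\end{enumerate}
\end{thm}

\begin{proof}
The implications (a)$\Rightarrow$(b)$\Rightarrow$(c)$\Rightarrow$(d) follow from the definition of $\alpha_{g,r}$. Assume (c), or assume (d) with $S$ and $T$ symmetric, so that the lemmas above apply.

Consider loopless networks of type $(g,r)$ with allowed corners, in which every edge carries an operator $\gamma Q\gamma'$. Here $\gamma,\gamma'\in\mathcal G$, and $Q$ is $P_\mu$, $\A$, or $\psi(s\A)$ with $s\notin\Sigma$. We claim that each such network has the same value for $S$ and $T$. We use induction on the \textbf{excess} $\sum_v\max(n_v-3,0)$, where $n_v$ is the size of $v$.

The expansions $\A=\sum\mu P_\mu$ and $\psi(s\A)=\sum\psi(s\mu)P_\mu$ converge in Hilbert--Schmidt norm. The value of a loopless network is continuous for this norm in the operator on any one edge, since the other kernels are bounded. Expanding one edge at a time, we may therefore assume that every $Q$ is a projection $P_\mu$.

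The kernel of $\gamma P_\mu\gamma'$ is $\sum_j\gamma f_j\otimes\gamma''\bar f_j$ for some $\gamma''\in\mathcal G$. At each vertex take the form $L$ of Lemma \ref{star}, composed in each argument with the element of $\mathcal G$ on that half-edge. By Lemma \ref{sym} it lies in the appropriate space $\V$. Choose generic legs on the edges. By Lemmas \ref{const} and \ref{cut}, the contraction of these forms is the same for $S$ and $T$.

This contraction is the value of our network, plus the values of networks obtained by splitting at least one vertex. These are again loopless and of type $(g,r)$. Their corners are allowed, because no two sides carrying $\iota$ are adjacent. A diagonal cuts an $n$-gon into polygons of sizes $n',n''\geq3$ with
$$(n'-3)+(n''-3)=n-4.$$
So these networks have smaller excess, and there are none if the excess is zero. The claim follows by induction.

Now let $F$ be as in (a), with at least one edge, and put $e_\pm=(1\pm\epsilon)/2$. In the one-matrix case, give every edge the operator $\beta\mapsto e_+\A(\iota\beta\iota)$, whose kernel is $S(x,y)\,e_+\otimes e_+$, and put $1$ in every corner. In the two-matrix case, give every edge the operator $\beta\mapsto e_+\A\beta$, whose kernel is $S(x,y)\,e_+\otimes e_-$. Put $\iota$ in each corner between an incoming and an outgoing edge, and $1$ in the other corners. In both cases the trace at every vertex is $1$, so the value is $t(F,S)$. Expanding $e_+$ writes it as a linear combination of networks covered by the claim. This proves (a).
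\end{proof}

\begin{remark}
The proof uses only that $S(x,y)$ and $T(x,y)$ are bounded real Borel functions vanishing on the diagonal. So Theorem \ref{mainthm} holds for all bounded variance profiles with zero diagonal.
\end{remark}

\begin{remark}
For $(g,r)=(0,1)$ there is a shorter argument, based on the linear independence of non-crossing pairings as tensors over $\C^2$ \cite{DGG}. Our use of long bands to isolate an eigenvalue is an analytic relative of interpolation by edge stretching in counting complexity \cite{DG}.
\end{remark}

\section{Symmetric patterns and quantum isomorphism}\label{sec4}

In this section all configurations are in one variable. A symmetric pattern is a graphon with values $0$ and $1$, so directions and multiplicities of edges do not affect its densities. Two graphons are \textbf{fractionally isomorphic} if all trees have equal densities in them. Greb\'ik and Rocha \cite{GR} proved that this holds exactly when $US=TU$ for a positivity preserving operator $U$ on $L^2[0,1]$ with $U1=U^*1=1$. Following \cite{HILS}, two graphons are \textbf{quantum isomorphic} if all planar graphs have equal densities in them.

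\begin{corollary}\label{cor1}
Let $S$ and $T$ be symmetric patterns.
\begin{enumerate}
\item Their starred moments agree if and only if they are fractionally isomorphic.
\item Their asymptotic cumulants of all orders agree if and only if they are quantum isomorphic.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem \ref{MT}. Planar maps with one face are trees, and densities are multiplicative over connected components.
\end{proof}

By \cite{Y}, the starred moments are the same for all iid entries with mean zero, variance one and finite moments. So part (1) classifies symmetric patterns by their moments in that generality.

For a simple graph $G$ on $\{1,\dots,n\}$, let $S_G$ be the union of the cells of side $1/n$ on which its adjacency matrix $A_G$ equals $1$. Then $t(F,S_G)=\hom(F,G)/n^{|V(F)|}$, where $\hom$ counts homomorphisms. Finite graphs $G,G'$ are called quantum isomorphic if $A_GU=UA_{G'}$ for a matrix $U$ of projections in a nonzero unital $C^*$-algebra, all of whose rows and columns sum to $1$. We use three known facts.
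\begin{enumerate}
\item[(i)] $G$ and $G'$ are quantum isomorphic if and only if $\hom(F,G)=\hom(F,G')$ for all planar $F$ \cite{MR}.
\item[(ii)] There are quantum isomorphic graphs that are not isomorphic, and quantum isomorphism is undecidable \cite{At}.
\item[(iii)] If $F_0$ has treewidth greater than $r\geq1$, there are graphs $G,G'$ with equal homomorphism counts from all graphs of treewidth at most $r$, but not from $F_0$ \cite[Theorem 1.2]{N}.
\end{enumerate}

\begin{thm}\label{graphs}
Two graphs $G,G'$ on $n$ vertices are quantum isomorphic if and only if $X_{N,S_G}$ and $X_{N,S_{G'}}$ have the same asymptotic cumulants of all orders. Moreover:
\begin{enumerate}
\item this equality holds for some non-isomorphic graphs;
\item no algorithm decides it from $G$ and $G'$;
\item for every $r$, there are graphs whose asymptotic cumulants agree up to order $r$ and differ at some higher order.
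\end{enumerate}
\end{thm}

\begin{proof}
The equivalence follows from Corollary \ref{cor1} and (i). Parts (1) and (2) then follow from (ii). For (3), a connected planar graph with at most $r$ faces is a tree with at most $r-1$ added edges, so its treewidth is at most $r$. Apply (iii) to the square grid with $r+1$ vertices on a side, which is planar and has treewidth $r+1$. Now use Theorem \ref{MT}.
\end{proof}

For a small example, let $G$ be a hexagon and $G'$ two disjoint triangles. Both are regular of degree two, so their starred moments agree. At the second order $\alpha_2(x^3,x^{*3})$ is three times the triangle density. It equals $0$ for $G$ and $1/6$ for $G'$.

\section{Further results and Discussion}\label{sec5}

\subsection{One matrix is not enough without symmetry}

Let $S=[0,\frac14]\times[\frac12,1]$ and let $T$ be its transpose. For $N\geq4$ the matrix $X=X_{N,S}$ satisfies $X^2=0$. So the trace of every configuration is zero or of the form $\Tr(XX^*)^m$, and is unchanged when $X$ is replaced by $X^*$. Since $X_{N,T}$ has the law of $X^*$, all cumulants in one variable agree. But the tree with two edges leaving a common vertex has density $1/16$ in $S$ and $1/32$ in $T$. Repeating one of its edges gives a planar multigraph with any number of faces and the same two densities. Thus two variables in Theorem \ref{MT}(c) cannot be reduced to one, for any $r$.

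\subsection{Similar patterns and corrections in $1/N$}

Yadav \cite{Y} also asks for a description of the patterns whose approximating matrices are similar infinitely often. We can answer this for patterns of graphs, taking similarity to be unitary and $N$ to be a multiple of the number of vertices.

\begin{thm}
Two graphs $G,G'$ on $n$ vertices are isomorphic if and only if, for infinitely many multiples $N$ of $n$, the matrices $X_{N,S_G}$ and $X_{N,S_{G'}}$ can be coupled so as to be almost surely unitarily conjugate.
\end{thm}

\begin{proof}
An isomorphism gives a conjugation by a permutation matrix. Conversely, such a coupling makes all cumulants of traces equal. When $n$ divides $N$, the expansion in Lemma \ref{genus} is a Laurent polynomial in $N$ with the fixed coefficients $\alpha_{g,r}^{S_G}$. Hence $\alpha_{g,r}^{S_G}=\alpha_{g,r}^{S_{G'}}$ for all $g$ and $r$. Every connected graph underlies a map, so Theorem \ref{mainthm} gives $\hom(F,G)=\hom(F,G')$ for all $F$. By Lov\'asz's theorem \cite{L}, this forces $G$ and $G'$ to be isomorphic.
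\end{proof}

No fixed number of terms of the expansion would do. Neuen and Seppelt \cite{NS} proved that for every $g$ there are non-isomorphic graphs with equal homomorphism counts from all graphs of genus at most $g$. For these graphs, Lemma \ref{genus} shows that all the rescaled cumulants $N^{r-2}k_r$ agree up to $O(N^{-2g-2})$ along multiples of $n$.

\subsection{Open problems}

We do not know how to describe the patterns, not assumed symmetric, that have the same cumulants in one variable, even for $r=1$. We also do not know the answer for a single self adjoint patterned matrix, where no analogue of \eqref{wedge} is available to us. Finally, for $r\geq2$ our results assume Gaussian entries. Other laws add terms involving the higher cumulants of the entries, and it would be interesting to know whether these can distinguish quantum isomorphic patterns.

\end{document}
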